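# Iterating the corner relaxation: a lower bound from the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the edge formulation of the stable set problem, the intersection of the corner polyhedra of all bases is the odd cycle relaxation. We study what happens when this operation is repeated. In each round we allow all bases, feasible or not, and all valid cuts with nonnegative coefficients; these include every nontrivial facet of every corner polyhedron. We prove that there are $n$-vertex graphs on which the bound exceeds the stability number by a factor $(\ln n)^{1/3}$ after $\Omega(\ln\ln n)$ rounds. Hence no fixed number of such rounds gives a constant-factor approximation. The main tool is a use of the Borsuk–Ulam theorem to construct integer points in a corner polyhedron.

*Keywords:* Stable set, corner relaxation, intersection closure, cutting plane rank

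## 1. Motivation

Consider an integer program $\max\{cx : x\in P\cap\mathbb Z^n\}$, where $P$ is given by a rational system of linear inequalities. A basis selects $n$ linearly independent inequalities of the system. Gomory's *corner polyhedron* [1] is the convex hull of the integer points that satisfy these $n$ inequalities. The intersection of the corner polyhedra of all bases [2] is the *intersection closure*. It is contained in the split closure [3], and it satisfies every cut obtained from the group relaxation of a simplex tableau, however many rows are used.

Fischetti and Monaci [4] measured the strength of the corner relaxation on benchmark instances. Cornuéjols, Michini and Nannicini [5], building on Campêlo and Cornuéjols [6], analyzed it for the edge formulation of the stable set problem. Their work gives the following picture.

- A single corner polyhedron may barely improve the LP bound.
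- The intersection closure equals the Chvátal closure, and adds only the odd cycle inequalities.
- The strict corner relaxation, which keeps all constraints that are tight at the LP optimum, is exact.

These results concern the initial formulation. A cutting plane method adds its cuts to the formulation, which creates new bases and new corner polyhedra. One would like to know whether a few rounds of this process recover the strength of the strict corner relaxation. Sometimes they do. We show that three rounds solve every complete graph of even order, whereas split cuts need $\Omega(\log n)$ rounds [7]. Our main result is that on sparse random graphs no fixed number of rounds even comes within a constant factor of the optimum.

To our knowledge, no lower bound beyond the first round has been published for this formulation. The classical bounds for Chvátal cuts [8] and lift-and-project cuts [9] do not cover corner cuts. The bounds for cuts derived from $k$ rows or from $k$-dimensional disjunctions [7, 10, 11] say nothing when $k=n$. The general bound of Pokutta and Schulz [12] uses a formulation with exponentially many constraints.

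There is a reason for this difficulty. Adding the edge constraints at a vertex $i$ gives
$$\deg(i)\,x_i+\sum_{j:\,ij\in E}x_j\le \deg(i).$$
These $n$ inequalities already exclude every 0-1 vector that is not a stable set. A lower bound that allows such rows must therefore use integer points outside the unit cube. Moreover, it must find them without an explicit description of the bases, since none is known after the first round.

We borrow the induction on partial fixings from [8], the use of locally sparse random graphs from [9], and rounding with alteration from [13]. The parametrization in Section 6 comes from the Hobby–Rice theorem and necklace splitting [14].

## 2. Main Results

Let $G=(V,E)$ be a graph on $n$ vertices with stability number $\alpha(G)$. Let $S(G)$ be its stable set polytope, and let
$$LP(G)=\{x\in[0,1]^V : x_i+x_j\le 1 \text{ for all } ij\in E\}.$$
We write $\chi^U$ for the incidence vector of $U$, and $a(U)=\sum_{j\in U}a_j$. The set of neighbors of $i$ is $\Gamma(i)$, and $\Gamma[U]$ consists of $U$ and all its neighbors.

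A *monotone system* consists of $x\ge0$ and finitely many rational inequalities $ax\le1$ with $a\ge0$. A *basis* is any choice of $n$ linearly independent inequalities of the system. It def\-ines a cone
$$K=\{x\in\mathbb R^V: Ax\le\mathbf 1,\ x_N\ge0\}, \tag{1}$$
where $V$ is partitioned into $B$ and $N$, $A\ge0$, and $A_B$ is square and nonsingular. The variables in $B$ are *basic* and unrestricted in sign. The basis need not be feasible. Its corner polyhedron is $K_I=\operatorname{conv}(K\cap\mathbb Z^V)$. For a monotone system $\mathcal L$, let $\operatorname{int}(\mathcal L)$ be the intersection of all its corner polyhedra.

**Definition 2.1.** A *monotone corner procedure* for $G$ is a sequence of monotone systems $\mathcal L_0,\mathcal L_1,\dots$ such that $\mathcal L_0$ is valid for $LP(G)$ and $\mathcal L_{t+1}$ is valid for $\operatorname{int}(\mathcal L_t)$. Its bound after $t$ rounds is
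$$z_t=\sup\{\mathbf 1^Tx : x\text{ satisfies }\mathcal L_t\}.$$

By Lemma 3.1 below, this covers the iterated intersection closure with each closure described by its facets. It also covers the procedure that keeps all facets of all corner polyhedra met so far. Redundant inequalities with nonnegative coefficients may be added at any stage. The only cuts excluded are those with a negative coefficient, and such a coefficient can always be raised to zero. We make no claim about procedures that form bases from these dominated cuts.

**Theorem 2.1.** *There is an absolute constant $C>1$ with the following property. Let $d=d(n)$ be an integer with $\ln n\le d\le\exp(10^{-4}\sqrt{\ln n})$, and let $G$ be the random graph $G(n,d/n)$. With probability tending to 1, every monotone corner procedure for $G$ satisfies*
$$z_t\ \ge\ \frac{1}{C^{\,t+1}}\cdot\frac{\ln d}{\ln\ln d}\cdot\alpha(G)\qquad\text{for all }t\ge0 .$$

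**Theorem 2.2.** *There is a constant $\gamma>0$ such that, for every large $n$, some graph $G$ on $n$ vertices satisfies $z_t\ge(\ln n)^{1/3}\alpha(G)$ for every monotone corner procedure and all $t\le\gamma\ln\ln n$.*

The hypothesis on the graph matters, as the next result shows.

**Theorem 2.3.** *Let $G$ be a complete graph of even order $n\ge6$. The procedure that starts from the edge formulation and in each round adds all facets of all corner polyhedra has $z_0=n/2$ and $z_3=1$.*

We have not optimized constants, and we do not know whether the order $\ln\ln n$ is best possible.

## 3. Corner polyhedra of monotone systems

**Lemma 3.1.** *Let $K$ be as in (1). If $cx\le c_0$ is valid for $K_I$, then $c_B\ge0$ and $c^+x\le c_0$ is valid for $K_I$, where $c_j^+=\max(c_j,0)$.*

*Proof.* Since $A\ge0$, decreasing a basic variable keeps an integer point in $K$. Hence $c_B\ge0$. Given $x\in K\cap\mathbb Z^V$, set to zero all coordinates $j\in N$ with $c_j<0$. The new point $x'$ is in $K$, so $c^+x=cx'\le c_0$. ∎

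Every corner polyhedron of a monotone corner procedure contains $S(G)$ and is therefore full-dimensional. By the lemma, each of its facets has the form $x_j\ge0$, or $ax\le1$ with $a\ge0$. The same is then true of $\operatorname{int}(\mathcal L_t)$.

*Proof of Theorem 2.3.* Clearly $z_0=n/2$. The first round adds all triangle inequalities [6].

Write $n=2k+2$. Fix a vertex $i$ and an odd cycle through all other vertices. Consider the basis formed by $x_i\ge0$ and by the triangle inequalities $s_{jl}:=1-x_i-x_j-x_l\ge0$ for the edges $jl$ of the cycle. A vector $(x_i,s)$ corresponds to an integer $x$ exactly when it is integral with odd coordinate sum. So $x_i+\sum s_{jl}\ge1$ is valid for the corner polyhedron, and the $n$ unit vectors show that it is a facet. It reads
$$(k-1)x_i+x(V)\le k .$$

Since $k\ge2$, these $n$ inequalities form a basis in the third round. An integer solution with $x(V)\ge2$ would have $x_i<1$, hence $x_i\le0$, for every $i$. This is impossible, so $z_3=1$. ∎

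## 4. Properties of sparse random graphs

From now on $d$ is as in Theorem 2.1 and $n$ is large. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We use the inequalities of Chernoff, Hoeffding and Harris, and the bounded differences inequality; see [15]. Define
$$s=\Big\lfloor \frac n{d^3}\Big\rfloor,\qquad g=\lceil 3\cdot10^6\ln d\rceil,\qquad r=\Big\lfloor\frac{\ln d}{9\ln\ln d}\Big\rfloor,\qquad p_0=\frac{r\ln d}{d}.$$
Note that $d=n^{o(1)}$, so every fixed power of $d$ is $o(s)$.

**Lemma 4.1.** *With probability tending to 1, $\alpha(G)\le 3n\ln d/d$, and there is a set $V'\subseteq V$ with $|V\setminus V'|\le s/2$ such that:*

(i) *$G[V']$ has maximum degree at most $2d$ and no cycle of length less than $g$;*

(ii) *every set of at most $s$ vertices is 4-colorable;*

(iii) *for $1/\ln d\le\tau\le1$, every subset of $V'$ of size at most $\tau n$ is $O(\tau d/\ln d)$-colorable.*

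*Proof.* The expected number of stable sets of size $k$ is at most $\big(\frac{en}{k}e^{-d(k-1)/(2n)}\big)^k$. This tends to 0 for $k=\lceil 3n\ln d/d\rceil$.

(i) Delete the vertices of degree above $2d$ and those on cycles of length less than $g$. The expected number deleted is at most $ne^{-d/3}+d^g\le ne^{-d/3}+\sqrt n=o(s)$.

(ii) For $k\le s$, the probability that some $k$-set spans at least $2k$ edges is at most
$$\Big(\frac{en}{k}\Big)^k\Big(\frac{ekd}{4n}\Big)^{2k}\le(2/d)^k .$$
These bounds sum to $o(1)$. So every nonempty set of at most $s$ vertices induces a graph of minimum degree at most 3, and greedy coloring applies.

(iii) For $k>s$, a given $k$-set spans more than $k\max(4kd/n,\sqrt d)$ edges with probability at most $e^{-k\sqrt d}$. There are at most $(ed^3)^k$ such sets. We may thus assume that, for $\tau\ge d^{-1/2}$, every set $U$ of size at most $\tau n$ induces average degree at most $8\tau d$.

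At least half of the vertices of such a set $U\subseteq V'$ have degree at most $16\tau d$ in $G[U]$. By Johansson's theorem, a triangle-free graph of maximum degree $D$ is $O(D/\ln D)$-colorable (see [16]). These vertices therefore need $O(\tau d/\ln d)$ colors.

Repeat on the remaining vertices with $\tau/2$ and new colors. Once at most $nd^{-1/2}$ vertices remain, $8\sqrt d+1$ further colors suffice. Summing the geometric series proves (iii). ∎

For the rest of the paper, $G$ is a fixed graph with these properties.

## 5. The structure of the rows

In Sections 5–7 we fix a set $W\subseteq V'$ and work in $G[W]$. We also fix $p\in[1/d,p_0]$ and put $u=p/800$.

**Definition 5.1.** An inequality $ax\le b$ with $a\in\mathbb R^W_+$ is *$p$-safe* if $a(J)\le b$ for every stable set $J\subseteq W$, and
$$a(J)+p\,a(W\setminus\Gamma[J])\le b$$
for every stable set $J\subseteq W$ with $|J|\le d^3$.

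A safe inequality is the sum of a combination of original constraints and an inequality with small coefficients.

**Lemma 5.1.** *Let $ax\le b$ be $p$-safe. Then $a=h+\varphi$ with $h,\varphi\ge0$, where for some $\beta\in[0,b]$:*

(i) *$h=\sum_Q w_Q\chi^Q$, where $Q$ ranges over edges and single vertices, $w\ge0$, and $\sum_Qw_Q\le b-\beta$;*

(ii) *$\varphi_j\le100\beta/g$ for all $j$, $\varphi(J)\le100\beta$ for all stable sets $J$, and $\varphi(W)\le100\beta/p$.*

*Proof.* Write $LP=LP(G[W])$ and $S=S(G[W])$. Let $R$ be the polytope of all sums $z+v+q$ with
$$z\ge0,\quad z(W)\le \frac g{100},\qquad v\in \frac1{100}S,\qquad 0\le q\le\frac p{100}\mathbf 1 .$$
We first prove that $ax\le b$ for every $x=z+v+q$ in $LP\cap R$.

Let $F=\{j: z_j>1/16\}$, so that $|F|\le0.16g$. Let $z'$ be $z$ with its entries in $F$ set to zero. Then $16z'$ is a convex combination of incidence vectors of sets of size at most $\lceil0.16g\rceil$. Each such set induces a forest, so $z'\in\frac18S$. Consequently there is $v'\in S$ with
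$$x_j\le\tfrac14\quad\text{and}\quad 2x_j\le\tfrac12v'_j+\tfrac12p\qquad\text{for all }j\notin F. \tag{2}$$

There are at most $d^3$ vertices within distance 2 of $F$, and they induce a forest. Indeed, a cycle among them would contain a path with $5|F|$ edges. Two of the vertices at positions $0,5,\dots,5|F|$ on this path would be within distance 2 of the same vertex of $F$. This would give a cycle of length at most $5|F|+4<g$.

For $l=2,3$, define $x^{(l)}$ to equal $x$ on $\Gamma[F]$, zero at distance exactly $l$ from $F$, and $2x$ elsewhere. Then $x\le\frac12(x^{(2)}+x^{(3)})$, and $x^{(l)}\in LP$ by (2).

Let $U$ and $O$ be the sets of vertices at distance less than $l$ and more than $l$ from $F$. No edge joins $U$ to $O$. Since $U$ induces a forest, the restriction of $x^{(l)}$ to $U$ is a convex combination of stable sets $J\subseteq U$. For each such $J$, safety gives
$$a(J)+\sum_{j\in O}a_jv'_j\le b\qquad\text{and}\qquad a(J)+p\,a(O)\le b .$$
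Averaging and using (2), we get $ax^{(l)}\le b$. Hence $ax\le b$.

By LP duality, $a=a'+a''$ with $\max_{LP}a'x+\max_Ra''x\le b$. Neither maximum changes if the vector is replaced by its positive part. Put
$$\beta=\max_Ra''x,\qquad \varphi=\min(a,(a'')^+),\qquad h=a-\varphi\le(a')^+ .$$
The inequality $\varphi x\le\beta$ is valid for $R$, which gives (ii).

The inequality $hx\le b-\beta$ is valid for $LP$. By duality, $h\le\sum w_Q\chi^Q$ with $\sum w_Q\le b-\beta$. To obtain equality, move excess weight at each vertex $j$ from sets $Q\ni j$ to $Q\setminus\{j\}$, discarding empty sets. ∎

**Definition 5.2.** A pair $(\psi,\omega)$ with $\psi\in\mathbb R_+^W$ is *flat* if $\psi_j\le\omega/100$ for all $j$, $\psi(J)\le100\omega$ for all stable sets $J$, and $\psi(W)\le100\omega/p$. The *head* of $\psi$ is a set of $d^5$ coordinates with the largest entries. The other coordinates form the *tail*.

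The pair $(\varphi,\beta)$ of Lemma 5.1 is flat. By Lemma 4.1(ii), every flat pair satisfies
$$\psi(\text{head})\le400\omega,\qquad \sum_{j\in\text{tail}}\psi_j^2\le\frac{400\omega}{d^5}\cdot\frac{100\omega}{p}\le\frac{4\cdot10^4\,\omega^2}{d^4}. \tag{3}$$
Pairs with $\omega=0$ have $\psi=0$ and are ignored below.

**Lemma 5.2.** *Let $Z_j$, $j\in W$, be independent random variables. For each $i\in W$, let $v_i\in[0,d^{-1/2}]$ be a function of $(Z_j)_{j\in\Gamma(i)}$ with $\mathbb Ev_i\le u$. Given $Z$, form $X$ by including each $i$ independently with probability $v_i$. Then, for any fixed family of at most $2n$ flat pairs, there is a random set $D$ with $\mathbb E|D|\le s$ such that $\psi(X\setminus D)\le\omega/2$ for all pairs of the family.*

*Proof.* Let $D$ be the union of all heads and tails $T$ with $\psi(X\cap T)>\omega/4$. Only the bound on $\mathbb E|D|$ needs proof.

Let $T$ be a head. Given $Z$, the quantity $\psi(X\cap T)$ is a sum of independent terms in $[0,\omega/100]$, with mean at most $400\omega d^{-1/2}$. By Chernoff's inequality it exceeds $\omega/4$ with probability at most $(1600e\,d^{-1/2})^{25}\le d^{-9}$.

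Let $T$ be a tail. The mean of $\psi(X\cap T)$ is at most $100\omega u/p=\omega/8$. Write $X=\{i:\xi_i<v_i\}$ with independent uniform $\xi_i\in[0,1]$. Changing $\xi_i$, for $i\in T$, changes the sum by at most $\psi_i$. Changing $Z_j$ changes it by at most $\psi(T\cap\Gamma(j))$. By Cauchy–Schwarz and (3), the squares of these bounds add up to at most
$$(1+4d^2)\sum_{i\in T}\psi_i^2=O(\omega^2/d^2).$$
The bounded differences inequality shows that the sum exceeds $\omega/4$ with probability $e^{-\Omega(d^2)}$.

Since $d\ge\ln n$, we obtain $\mathbb E|D|\le2nd^5d^{-9}+2n^2e^{-\Omega(d^2)}\le s$. ∎

## 6. Optimizing over the nonbasic variables

The following setting is used in this section and the next. It describes a cone (1) in which at most $s$ variables have been fixed.

- $Ax\le b$ is a system of $m\le n$ inequalities on $\mathbb R^W$, all $p$-safe.
- $W$ is partitioned into $B$ and $N$. The columns of $A_B$ are linearly independent, and $m\le|B|+s$.
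- $c\ge0$, and $cx\le\Delta$ for all $x$ in $\mathcal X=\{x\in\mathbb Z^W:Ax\le b,\ x_N\ge0\}$.

Our goal is to prove that $c(W)=O(\Delta/p)$. Stable sets belong to $\mathcal X$, so a $k$-colorable set has $c$-weight at most $k\Delta$. By Lemma 4.1(ii), $c(U)\le4\lceil|U|/s\rceil\Delta$ for every $U\subseteq W$. Hence, for a random set $D$,
$$\mathbb E|D|\le s\quad\Longrightarrow\quad\mathbb E\,c(D)\le8\Delta. \tag{4}$$

Apply Lemma 5.1 to each row, and write $A=H+\Phi$ accordingly. The two parts call for different roundings. The rows of $H$ tolerate any errors of size at most $\frac12$, which rounding to the nearest integer provides. The rows of $\Phi$ need errors of mean zero. The next lemma lets us meet both requirements.

Call $z\in\mathbb R$ a *rounding* of $y\in\mathbb R$ if $z$ lies in the convex hull of the integers nearest to $y$. Thus $z$ is an integer unless $y\in\mathbb Z+\frac12$.

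**Lemma 6.1.** *For every $X\subseteq N$ there are $\theta\in[-\frac12,\frac12]^X$ and $y,z\in\mathbb R^B$ such that at most $s$ entries of $\theta$ differ from $\pm\frac12$, each $z_j$ is a rounding of $y_j$, and*
$$A_X\theta+H_By+\Phi_Bz=0. \tag{5}$$

*Proof.* Let $k=m-|B|\le s$. Identify the elements of $X$ with the consecutive unit intervals of $[0,|X|]$. For a unit vector $\sigma\in\mathbb R^{k+1}$, cut $[0,|X|]$ into consecutive pieces of lengths $|X|\sigma_i^2$, and give piece $i$ the sign of $\sigma_i$. Let $\theta_j(\sigma)$ be half the integral of the sign over the interval of $j$. The map $\theta$ is continuous and odd. There are at most $k$ cuts, so at most $k$ entries differ from $\pm\frac12$.

For $0<\eta<\frac12$ and $y\in\mathbb R$, let $R_\eta(y)$ be the average of the nearest-integer function over $[y-\eta,y+\eta]$. This function is continuous and odd, and $|R_\eta(y)-y|\le1$. Applying it coordinatewise, put
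$$f(\sigma,y)=A_X\theta(\sigma)+H_By+\Phi_BR_\eta(y).$$
The difference $f(\sigma,y)-A_By$ is bounded, uniformly in $\eta$.

On the unit sphere of $\mathbb R^{k+1}\times\mathbb R^B$, which has dimension $m$, define
$$\Psi(\sigma,y)=\begin{cases}\|\sigma\|\,f\big(\sigma/\|\sigma\|,\ y/\|\sigma\|\big)&\text{if }\sigma\ne0,\\ A_By&\text{if }\sigma=0.\end{cases}$$
The boundedness just noted makes $\Psi$ continuous. The Borsuk–Ulam theorem states that a continuous odd map from the $m$-sphere to $\mathbb R^m$ has a zero. A zero of $\Psi$ has $\sigma\neq0$, because the columns of $A_B$ are independent.

Thus $f$ has a zero $(\sigma_\eta,y_\eta)$ with $\|\sigma_\eta\|=1$. By the same independence, $y_\eta$ is bounded uniformly in $\eta$. Let $(\sigma,y,z)$ be a limit point of $(\sigma_\eta,y_\eta,R_\eta(y_\eta))$ as $\eta\to0$. Each $z_j$ is a rounding of $y_j$, and (5) holds with $\theta=\theta(\sigma)$. ∎

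**Theorem 6.1.** $u\,c(N)\le30\Delta$.

*Proof.* Apply Lemma 5.2 to the pairs $(\varphi,\beta)$ of the rows, with $v_i=u$ on $N$ and $v_i=0$ on $B$. Together with (4), this gives a set $X\subseteq N$ such that
$$c(X)\ge u\,c(N)-8\Delta,\qquad \varphi(X)\le\beta/2\ \text{ for every row.}$$
We show that $c(X)\le22\Delta$ by writing $\chi^X$, up to a small error, as the sum of two points of $\mathcal X$.

Take $\theta,y,z$ from Lemma 6.1 and extend them by zeros to $W$. Round each $z_j$ independently to $\zeta_j\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ with $\mathbb E\zeta_j=z_j$. Every outcome $\zeta_j$ is an integer nearest to $y_j$, so $|\zeta_j-y_j|\le\frac12$.

Put $X^\pm=\{j\in X:\theta_j=\pm\frac12\}$. Then $\chi^{X^\pm}\le\frac12\chi^X\pm\theta$. Since $A\ge0$, equation (5) gives
$$A\big(\chi^{X^\pm}\pm\zeta\big)\ \le\ H\big(\tfrac12\chi^X\pm(\zeta-y)\big)+\tfrac12\Phi\chi^X\pm\Phi(\zeta-z). \tag{6}$$
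The sets $X$ and $B$ are disjoint, so the vector multiplied by $H$ has all entries at most $\frac12$. In a row with right-hand side $b$, the first term is therefore at most $b-\beta$. The second term is at most $\beta/4$.

For the third term, call the head or tail $T$ of a row $\varphi$ *bad* if $|\sum_{j\in T}\varphi_j(\zeta_j-z_j)|>\beta/4$. By Lemma 5.1(ii) and (3), the squares of the entries in a head add up to at most $4\cdot10^4\beta^2/g$. By Hoeffding's inequality, a head is bad with probability at most $2e^{-g/320000}\le2d^{-9}$. A tail is bad with probability $e^{-\Omega(d^4)}$. Let $D$ consist of the elements of $B$ that lie in some bad set. As in Lemma 5.2, $\mathbb E|D|\le s$.

Define
$$x^\pm=\chi^{X^\pm}\pm\zeta-\chi^D .$$
Subtracting $\chi^D$ does not increase any row. Since $|\zeta_j-z_j|\le1$, it also cancels any positive contribution of a bad set to the third term of (6). Each row thus has value at most $(b-\beta)+\beta/4+\beta/2\le b$ at $x^\pm$. The vectors $\zeta$ and $\chi^D$ are supported on $B$, so $x^\pm\in\mathcal X$.

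The vector $\zeta$, which may be very large, cancels in the sum of the two points:
$$2\Delta\ge c(x^++x^-)=c(X^+\cup X^-)-2c(D).$$
At most $s$ elements of $X$ lie outside $X^+\cup X^-$, and their weight is at most $4\Delta$. Taking expectations and using (4), we get $c(X)\le2\Delta+4\Delta+16\Delta$. ∎

## 7. Optimizing over the basic variables

For the basic variables we use negative values directly. A few variables receive negative values from a heavy-tailed distribution. A vertex may then be set to 1 only if the negative values on its neighbors create enough slack.

Consider a row $a=h+\varphi$ with right-hand side $b$, and put $\omega=b-\beta$. Call a vertex $i$ *heavy* for this row if $h_i>\omega/100$. Since $h(W)\le2\omega$, a row has at most 200 heavy vertices. Let $B'$ be the set of vertices of $B$ that are heavy for at most $r$ rows. Then $|B\setminus B'|\le200n/r$, and Lemma 4.1(iii) gives
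$$c(B\setminus B')=O\Big(\frac{d\,\Delta}{r\ln d}\Big)=O(\Delta/p). \tag{7}$$

Let $Z_j=0$ for $j\notin B'$. For $j\in B'$, let $Z_j\in\{0,\dots,4d\}$ be independent with
$$\Pr(Z_j\ge k)=\kappa/k\qquad(k=1,\dots,4d),$$
where $\kappa$ is chosen so that $\mathbb EZ_j=u/2$. Then $u/(4\ln d)\le\kappa\le u$. Put $\ell=\lfloor1/(20ru)\rfloor$, which is at least $1/(40ru)$.

Suppose that $i\in B'$ is heavy for a row, and let $w$ be the weights of that row from Lemma 5.1. Among the neighbors $j\in B'$ of $i$, let $T$ consist of the $\ell$ with the largest weights $w_{ij}$, or of all of them if there are fewer. Let $M$ be the total weight $w_{ij}$ of the others. We say that the row *releases* $i$ if
$$\sum_{j\in\Gamma(i)}w_{ij}Z_j\ge M/\ell. \tag{8}$$

**Lemma 7.1.** *For each $i\in B'$, the probability $\pi_i$ that $i$ is released by all rows for which it is heavy is at least $d^{-1/3}$.*

*Proof.* Fix one such row. If $M=0$, then (8) always holds. Otherwise $|T|=\ell$. We find independent events, each implying (8), whose probabilities add up to at least $\kappa\ell/4$.

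If $w_{ij}\ge M/\ell$ for all $j\in T$, take the events $Z_j\ge1$ for $j\in T$.

If not, every neighbor $j\in B'\setminus T$ has $w_{ij}<M/\ell$. Those with $w_{ij}\ge M/(4d)$ carry weight at least $M/2$, because $i$ has at most $2d$ neighbors. For each of them take the event $Z_j\ge\lceil M/(\ell w_{ij})\rceil$. The threshold is at most $4d$ and at most $2M/(\ell w_{ij})$. So the event has probability at least $\kappa\ell w_{ij}/(2M)$, as required.

In both cases (8) has probability at least
$$1-e^{-\kappa\ell/4}\ge\frac{\kappa\ell}8\ge\frac1{1280\,r\ln d}\ge(\ln d)^{-3}.$$
The events (8) are increasing in $Z$, so they are positively correlated by Harris's inequality. There are at most $r$ of them for $i$. Hence $\pi_i\ge(\ln d)^{-3r}\ge d^{-1/3}$. ∎

**Theorem 7.1.** $u\,c(B')\le26\Delta$.

*Proof.* Put $v_i=u/\pi_i$ if $i\in B'$ is released by all rows for which it is heavy, and $v_i=0$ otherwise. By Lemma 7.1, $v_i\le p_0d^{1/3}\le d^{-1/2}$. Form $X$ as in Lemma 5.2, so that $\Pr(i\in X)=u$ for all $i\in B'$.

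Adjacent vertices $i,j$ have no common neighbor. The events $i\in X$ and $j\in X$ therefore depend on disjoint sets of random variables, and are independent.

For each row, let $\psi$ be $h$ with its heavy entries set to zero. The pair $(\psi,\omega)$ is flat. Apply Lemma 5.2 to these pairs and to the pairs $(\varphi,\beta)$, obtaining a set $D$.

Let $i\in X$ be heavy for a row, with $T$ and $M$ as above. Put $h'=\sum_{Q\not\ni i}w_Q\chi^Q$ and $\omega'=\sum_{Q\not\ni i}w_Q$. Say that the row *rejects* $i$ if one of the following holds:

(a) $X\cap T\ne\emptyset$;

(b) $\sum_{j\in (X\cap\Gamma(i))\setminus T}w_{ij}>M/\ell$;

(c) $h'(X)>\omega'$.

Condition on $i\in X$. By the independence noted above and Markov's inequality, (a) and (b) each have probability at most $\ell u\le1/(20r)$. For (c), condition also on $Z$. Since $h'_i=0$ and $h'(W)\le2\omega'$, the mean of $h'(X)$ is at most $2\omega'd^{-1/2}$. So (c) has probability at most $2d^{-1/2}\le1/(20r)$. Altogether, $i$ is rejected by some row with conditional probability at most $3/20$.

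Let $X'$ consist of the elements of $X\setminus D$ that are not rejected, and let $x=\chi^{X'}-Z$. We claim that $x\in\mathcal X$. Clearly $x_N=0$, and $\varphi x\le\beta/2$ in every row. If $X'$ contains no heavy vertex of the row, then $hx\le\psi(X')\le\omega/2$. If it contains a heavy vertex $i$, then
$$hx=\Big(\sum_{Q\ni i}w_Q\Big)x_i+\sum_{j\in\Gamma(i)}w_{ij}x_j+h'x .$$
The middle term is at most 0, since (8) holds while (a) and (b) fail. The last term is at most $\omega'$, since (c) fails. Thus $hx\le\sum_Qw_Q\le\omega$. This proves the claim.

Taking expectations and using (4),
$$\Delta\ \ge\ \mathbb E\,cx\ \ge\ \Big(\frac{17}{20}-\frac12\Big)u\,c(B')-8\Delta ,$$
and the theorem follows. ∎

Theorems 6.1 and 7.1, together with (7), give an absolute constant $C_1\ge3$ such that
$$p\,c(W)\le C_1\Delta. \tag{9}$$

## 8. Iterating the intersection closure

For a stable set $I\subseteq V'$, define
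$$x(I,p)=\chi^I+p\,\chi^{V'\setminus\Gamma[I]}.$$

**Theorem 8.1.** *Let $1/d\le p\le p_0$ and $0\le k\le d^4$. Suppose that a cone $K$ of the form (1) contains $S(G)$ and all points $x(I,p)$ with $|I|\le k+d^3$. Then $K_I$ contains all points $x(I,p/C_1)$ with $|I|\le k$.*

*Proof.* Fix a stable set $I\subseteq V'$ with $|I|\le k$, and let $W=V'\setminus\Gamma[I]$. Then
$$|V\setminus W|\le s/2+(2d+1)d^4\le s .$$
Fix the variables of $I$ to 1 and the other variables outside $W$ to 0. A row $ax\le1$ of $K$ becomes $a_Wx_W\le1-a(I)$.

This inequality is $p$-safe. Indeed, if $J\subseteq W$ is stable, then so is $I\cup J$. If moreover $|J|\le d^3$, then $x(I\cup J,p)\in K$.

The columns indexed by $B\cap W$ are linearly independent, and the number of rows is $|B|\le|B\cap W|+s$. So the restricted system satisfies the assumptions of Section 6.

Let $cx\le c_0$ be valid for $K_I$, with $c\ge0$. Every point of $\mathcal X$ extends to an integer point of $K$, so (9) applies with $\Delta=c_0-c(I)$. It gives
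$$c(I)+\frac p{C_1}\,c(W)\le c_0 .$$
Thus the nonnegative point $x(I,p/C_1)$ satisfies all valid inequalities for $K_I$ that have nonnegative coefficients. By Lemma 3.1 it satisfies all valid inequalities. Since $K_I$ is a polyhedron, the point belongs to $K_I$. ∎

*Proof of Theorem 2.1.* Fix a monotone corner procedure and $t\ge0$, and put $p_i=p_0/C_1^{\,i}$. Every system $\mathcal L_i$ is valid for $S(G)$, so $z_t\ge\alpha(G)$. We show that
$$z_t\ge\frac{r}{6\,C_1^{\,t}}\,\alpha(G). \tag{10}$$
This is immediate if $C_1^{\,t}>r$. Assume $C_1^{\,t}\le r$, so that $t\le d$ and $p_t\ge1/d$.

We claim that, for $i=0,\dots,t$, all points $x(I,p_i)$ with $|I|\le(t-i)d^3$ satisfy $\mathcal L_i$. For $i=0$ these points lie in $LP(G)$, because $p_0\le\frac12$. Suppose that the claim holds for some $i<t$. Then Theorem 8.1 applies to every basis of $\mathcal L_i$, with $k=(t-i-1)d^3$. The points required for $i+1$ therefore lie in $\operatorname{int}(\mathcal L_i)$ and satisfy $\mathcal L_{i+1}$.

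Taking $i=t$ and $I=\emptyset$ gives $z_t\ge p_t|V'|\ge p_tn/2$. Since $\alpha(G)\le3n\ln d/d$, this proves (10). The theorem follows from the definition of $r$. ∎

*Proof of Theorem 2.2.* Take $d=\lfloor\exp(10^{-4}\sqrt{\ln n})\rfloor$ in Theorem 2.1. Then $\ln d/\ln\ln d=(\ln n)^{1/2-o(1)}$. With $\gamma=1/(7\ln C)$ we have $C^{\,t}\le(\ln n)^{1/7}$ for all $t\le\gamma\ln\ln n$, and $\frac12-\frac17>\frac13$. ∎
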